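# Convexity of Definite Quadratically Perturbed Chance Constraints Under Complex Gaussian Uncertainty Below a Universal Outage Level

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a chance constraint whose constraint function is convex in the decision and is a convex Hermitian quadratic in a circularly symmetric complex Gaussian uncertainty. It is proved that the feasible set is convex whenever the outage target is at most $\Phi(-\sqrt5)\approx1.27\%$, for every dimension, mean and covariance. The proof reduces the problem to two complex dimensions and then uses a curvature identity on complex lines. In this range, the probabilistic mean squared error (MSE) constrained transceiver design with single-antenna users is equivalent to a convex program, and a cutting procedure converges to its global optimum. The set squeezing procedure, in contrast, can exceed the optimal power by an arbitrary factor. Convexity can fail at every outage level if the uncertainty is real, if it is uniform on a ball, or if definiteness is dropped. In the complex Gaussian definite case, it can fail at every level above $\Phi(-1)\approx15.87\%$. The levels between the two constants are reduced to two dimensions but remain undecided.**

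***Index Terms*—Chance-constrained programming, hidden convexity, outage probability constraint, stochastic localization, transceiver design.**

## I. Introduction

A design that must tolerate random errors in its data is often posed as a chance-constrained programming (CCP) problem, with constraints $\Pr\{g(\mathbf w,\mathbf x)\le0\}\ge1-p$. In signal processing, the error $\mathbf x$ is typically complex Gaussian and $g$ is a Hermitian quadratic in $\mathbf x$. Borrowing a term from He and Wu [1], we call the perturbation *definite* when this quadratic is convex. Three examples are the following.

1) In transceiver design, the MSE of a user is a convex quadratic in the channel estimation error.
2) In spectrum sharing, so is the interference $\|\mathbf W^H(\hat{\mathbf h}+\mathbf x)\|_2^2$ caused by a precoder $\mathbf W$.
3) In array and filter design, so is a squared residual $\|\mathbf B(\mathbf w)\mathbf x+\mathbf d(\mathbf w)\|_2^2$ with $\mathbf B$ and $\mathbf d$ affine.

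In each example the decision multiplies the uncertainty, and the classical convexity results do not apply. Prékopa's theorem [2] needs joint quasiconvexity in $(\mathbf w,\mathbf x)$. Gaussian linear constraints are convex for $p\le1/2$ [3], as are two-sided linear ones [4]. For a sum of two squares with real uncertainty, [4] gives a counterexample at $p=0.455$. Eventual convexity results [5]–[7] treat small $p$. The closest to this work are [6], [7], which decompose an elliptical law along real rays. They assume generalized concavity on each ray, and their thresholds depend on the dimension.

Quadratic outage constraints are therefore usually replaced by safe approximations [8]–[10], which give up optimality. The set squeezing procedure [1] improves a feasible point by alternating a quantile evaluation with a robust optimization. Under the conditions of [1], its limit is a local optimum or a boundary point. In transceiver design it is a boundary point, and [1] does not bound its distance from the optimum.

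This paper shows that, below a universal outage level, the original problem is already convex. The contributions are as follows.

- For complex Gaussian uncertainty and $p\le\Phi(-\sqrt5)$, the quantile of a definite quadratic is a convex function of its coefficients. The range includes the common $1\%$ target. A version with a dimension-dependent level is proved for a class of complex elliptical laws.
- In the Gaussian range, averaging the constraint over the boundary of the squeezed set gives an exact supporting cut. This leads to a globally convergent procedure, which solves the MSE outage design for single-antenna users.
- Counterexamples show that the hypotheses cannot simply be removed, and each of them makes feasibility NP-hard.

The dimension reduction uses Eldan's stochastic localization [11]. It is a variant of Klartag's decomposition into low-rank complex Gaussians [12], with two probabilities held fixed in place of the value of a holomorphic map. The main new ingredient is the curvature identity in Lemma 2.

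Section II establishes convexity, Section III derives the algorithm, and Section IV treats the transceiver design. Section V discusses the limits of the result, and Section VI concludes.

*Notation:* $\Phi$ and $\varphi$ are the standard normal distribution function and density. The law $\mathcal{CN}(\mathbf m,\boldsymbol\Sigma)$ is circularly symmetric about $\mathbf m$ and is also written $\gamma_{\mathbf m,\boldsymbol\Sigma}$, with $\gamma=\gamma_{\mathbf 0,\mathbf I}$. We write $\mathbf x_e=[\mathbf x^T,1]^T$, $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

## II. Convexity Analysis of the Feasible Set

Consider the problem

$$
\begin{aligned}\min_{\mathbf w\in\mathcal C}\ &h(\mathbf w)\\ \text{s.t. }&\Pr\{g_k(\mathbf w,\mathbf x)\le0\}\ge1-p_k,\quad k=1,\dots,K,\end{aligned}\tag{1}
$$

where $\mathcal C$ and $h$ are convex. Each $g_k$ is convex in $\mathbf w$ for fixed $\mathbf x$. For fixed $\mathbf w\in\mathcal C$, it belongs to the cone

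$$
\mathcal Q_n=\{g:\ g(\mathbf x)=\mathbf x^H\mathbf S\mathbf x+2\,\mathrm{Re}(\mathbf v^H\mathbf x)+g(\mathbf 0),\ \ \mathbf S\succeq0\}
$$

of real-valued functions on $\mathbb C^n$. Complex affine substitutions preserve these assumptions. Hence any $\mathcal{CN}(\mathbf m,\boldsymbol\Sigma)$ uncertainty can be normalized to $\mathcal{CN}(\mathbf 0,\mathbf I)$.

### A. The Quantile Function and the Main Result

*Definition 1:* Let $\rho_p(g)=\min\{q:\Pr\{g(\mathbf x)>q\}\le p\}$.

The $k$th constraint of (1) is then $\rho_{p_k}(g_k(\mathbf w,\cdot))\le0$. The function $\rho_p$ is monotone and positively homogeneous, and it commutes with adding constants.

*Property 1:* Let $\mathbf x$ have a positive even density and let $0<p<1/2$. Then $\rho_p$ is continuous on $\mathcal Q_n$. For nonconstant $g\in\mathcal Q_n$, we have $\Pr\{g>\rho_p(g)\}=p$ and $\rho_p(g)>g(\mathbf 0)$.

*Proof:* The law of $g(\mathbf x)$ is either a point mass, or atomless with an interval as its support. Its quantile is therefore unique, and so it is continuous under convergence in distribution. For nonconstant $g$, the inequality $g(\mathbf x)+g(-\mathbf x)\ge2g(\mathbf 0)$ gives $\Pr\{g>g(\mathbf 0)\}\ge1/2>p$. ∎

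*Theorem 1:* Let $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf I_n)$ with $n$ arbitrary, and let

$$
0<p\le p_0\triangleq\Phi(-\sqrt5)=0.01267\ldots
$$

Then $\rho_p$ is convex on $\mathcal Q_n$. Consequently, if every $p_k\le p_0$, the functions $\rho_{p_k}(g_k(\mathbf w,\cdot))$ are convex in $\mathbf w$ and (1) is a convex program.

The second statement follows from the first, because $\rho_p$ is monotone and $g_k$ is convex in $\mathbf w$. The rest of this section proves the first.

### B. Reduction to Two Complex Dimensions

*Lemma 1:* Let $E_1,E_2\subseteq\mathbb C^n$ be Borel sets whose boundaries have zero Lebesgue measure. There is a random pair $(\mathbf m,\boldsymbol\Sigma)$ such that $\mathbb E\,\gamma_{\mathbf m,\boldsymbol\Sigma}=\gamma$ and, almost surely,

$$
\operatorname{rank}\boldsymbol\Sigma\le2,\qquad \gamma_{\mathbf m,\boldsymbol\Sigma}(E_j)=\gamma(E_j),\quad j=1,2.
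$$

*Proof:* See Appendix A. ∎

*Theorem 2:* For complex Gaussian uncertainty and any $p\in(0,1)$, if $\rho_p$ is convex on $\mathcal Q_2$, then it is convex on $\mathcal Q_n$ for every $n$.

*Proof:* By homogeneity and translation, it suffices to show that $\rho_p(g_1)=\rho_p(g_2)=0$ implies $\rho_p(g_1+g_2)\le0$. Apply Lemma 1 to $E_j=\{g_j>0\}$. Almost every component is the law of $\mathbf m+\mathbf B\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\mathbf I_2)$.

The functions $\boldsymbol\xi\mapsto g_j(\mathbf m+\mathbf B\boldsymbol\xi)$ lie in $\mathcal Q_2$, and each is positive with probability $\gamma(E_j)\le p$. Convexity on $\mathcal Q_2$ gives $\gamma_{\mathbf m,\boldsymbol\Sigma}\{g_1+g_2>0\}\le p$. Averaging over $(\mathbf m,\boldsymbol\Sigma)$ completes the proof. ∎

### C. Curvature on Complex Lines

In this subsection, $\mathbf x$ has density $\psi(\|\mathbf x\|_2^2)$, where $\psi$ is positive and continuously differentiable on $(0,\infty)$. For $\mathbf S\succ0$, define the outage function

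$$
u(\mathbf S,\mathbf v)=\Pr\{\mathbf x^H\mathbf S\mathbf x+2\,\mathrm{Re}(\mathbf v^H\mathbf x)>1\}.
$$

Write $\mathbf x=\zeta\boldsymbol\theta$, where $\boldsymbol\theta$ is uniform on the unit sphere and $\zeta\in\mathbb C$ is independent of it with uniform phase. Then

$$
u(\mathbf S,\mathbf v)=\mathbb E_{\boldsymbol\theta}\,U(\boldsymbol\theta^H\mathbf S\boldsymbol\theta,\ \boldsymbol\theta^H\mathbf v),\tag{2}
$$

where $U(a,b)=\Pr\{a|\zeta|^2+2\,\mathrm{Re}(\bar b\zeta)>1\}$.

The inversion $\eta=\zeta/|\zeta|^2$ turns this event into a disc:

$$
U(a,b)=\frac1\pi\int_{|\eta-b|<r}W(|\eta|^2)\,d^2\eta,\qquad r=\sqrt{a+|b|^2}.\tag{3}
$$

Here $W(1/t)$ is a positive constant times $t^{n+1}\psi(t)$. In the Gaussian case we write $U_n$ and $W_n$, with $W_n(1/t)=t^{n+1}e^{-t}/(n-1)!$.

By rotation, assume $b\ge0$. Let $\langle\cdot\rangle$ denote the mean over $\phi$ on the circle $\eta=b+re^{i\phi}$. Put $c=\cos\phi$ and $s=|\eta|^2=b^2+r^2+2brc$. Both $W$ and its derivative $W'$ are evaluated at $s$.

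*Lemma 2:* Let $a>0$, and consider a direction $(\dot a,\dot b)$ with $2\dot b=\beta_1+i\beta_2$. Define

$$
\ell=\dot a+2\,\mathrm{Re}(\overline{\dot b}\,\eta),\qquad \ell_0=\ell|_{\phi=0},\qquad P=\beta_1^2(1-c)+\beta_2^2(1+c).
$$

The first two directional derivatives of $U$ satisfy $\dot U=\langle\ell W\rangle$ and

$$
2r\,\ddot U=2(r-b)\langle W'\ell^2\rangle+2b\,\ell_0^2\langle W'(1+c)\rangle+r\langle WP\rangle.\tag{4}
$$

*Proof:* After a step of length $\tau$, the region in (3) becomes $|\eta-b|^2<r^2+\tau\ell(\eta)$. Differentiating in $\tau$ gives $\dot U=\langle\ell W\rangle$ and $\ddot U=\partial\langle\ell^2W\rangle/\partial(r^2)$. Since $r>b$, the circle avoids the origin, so these derivatives are continuous. Thus

$$
2r\ddot U=2\langle W'(r+bc)\ell^2\rangle+2\langle W\ell(\beta_1c+\beta_2\sin\phi)\rangle.\tag{5}
$$

We have $\ell=\ell_0-\beta_1r(1-c)+\beta_2r\sin\phi$, and terms odd in $\phi$ have zero mean. The even part of $\ell^2$ is $\ell_0^2+r(1-c)G$, where $G=rP-2\beta_1\ell_0$.

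Splitting $r+bc=(r-b)+b(1+c)$ in the first term of (5) produces the first two terms of (4), plus

$$
2br\langle W'G\sin^2\phi\rangle=\big\langle W\,[\,cG-r(\beta_2^2-\beta_1^2)(1-c^2)\,]\big\rangle.
$$

This equality is $\langle\partial_\phi(WG\sin\phi)\rangle=0$. The second term of (5) equals

$$
\big\langle W\,[\,2\beta_1\ell_0c-2\beta_1^2rc(1-c)+2\beta_2^2r(1-c^2)\,]\big\rangle.
$$

The two square brackets add up to $rP$. ∎

Every term of (4) is nonnegative when $W'\ge0$ on the circle. Definiteness enters through the sign of $r-b$.

*Lemma 3:* Let $0<p<1/2$. Suppose that $\nabla^2u\succeq0$ at every point with $\mathbf S\succ0$ and $u=p$. Then $\rho_p$ is convex on $\mathcal Q_n$.

*Proof:* By Property 1, it suffices to treat functions $g$ with $g(\mathbf 0)=0$ and $\mathbf S\succ0$. Identify $g$ with $(\mathbf S,\mathbf v)$. Then $\rho_p(g)>0$ and $u(g/\rho_p(g))=p$.

In the direction $g$ itself, $\ell=s$ on the circle, so $\nabla u[g]=\mathbb E_{\boldsymbol\theta}\langle sW\rangle>0$. By the implicit function theorem, $\rho_p$ is twice continuously differentiable.

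Scale $g$ so that $\rho_p(g)=1$. For a direction $R$, put $\rho(\tau)=\rho_p(g+\tau R)$. Differentiating $u((g+\tau R)/\rho(\tau))=p$ twice at $\tau=0$ gives

$$
\rho'=\frac{\nabla u[R]}{\nabla u[g]},\qquad
\rho''=\frac{\nabla^2u[R-\rho'g,\ R-\rho'g]}{\nabla u[g]}\ge0.\tag{6}
$$

∎

*Theorem 3:* Let $\psi$ be as above, and suppose that $t^{n+1}\psi(t)$ is nonincreasing for $t\ge T_0>0$. Then $\rho_p$ is convex on $\mathcal Q_n$ for $0<p\le\Pr\{\mathrm{Re}\,x_1>\sqrt{T_0}\}$.

*Proof:* Let $\mathbf S\succ0$ and $u=p$. The ellipsoid $\{g\le1\}$ contains the origin. If a boundary point had norm below $\sqrt{T_0}$, the supporting hyperplane there would give $u>p$.

Hence $1/s\ge T_0$ on every circle in (3), so $W'\ge0$ there. By (4) and (2), $\nabla^2u\succeq0$, and Lemma 3 applies. ∎

For example, the complex $t$ law $\psi\propto(1+t/\mu)^{-n-\mu}$ with $\mu>1$ has $T_0=(n+1)\mu/(\mu-1)$. The Gaussian law on $\mathbb C^2$ has $T_0=3$. Theorems 2 and 3 therefore already prove Theorem 1 for $p\le\Phi(-\sqrt6)\approx0.72\%$.

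### D. Proof of Theorem 1

To reach $p_0$, we allow $W'$ to be negative on part of the circle.

*Lemma 4:* If $a>0$ and $U_1(a,b)\le p_0$, then $\nabla^2U_2(a,b)\succeq0$.

*Proof:* See Appendix B. ∎

We also use Ehrhard's inequality [13]. For nonempty convex sets $A,B$ and $\lambda\in(0,1)$, it states that

$$
\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).
$$

Its use below to bound central slices is a known argument; compare [14].

*Proof of Theorem 1:* By Theorem 2, take $n=2$. Let $\mathbf S\succ0$ and $u=p$, and let $\mathcal E=\{g\le1\}$. Complete a unit vector $\boldsymbol\theta$ to an orthonormal basis $(\boldsymbol\theta,\boldsymbol\theta^\perp)$, and define

$$
H(z)=\Phi^{-1}\big(\gamma\{\zeta\in\mathbb C:\zeta\boldsymbol\theta+z\boldsymbol\theta^\perp\in\mathcal E\}\big).
$$

By Ehrhard's inequality, $H$ is concave with values in $[-\infty,\infty)$. It is finite near $0$, so $H(z)\le H(0)+L(z)$ for some real-linear $L$. With $z\sim\mathcal{CN}(0,1)$,

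$$
1-p=\mathbb E\,\Phi(H(z))\le\Phi\Big(H(0)\big/\sqrt{1+\operatorname{Var}L(z)}\Big).
$$

Since $p<1/2$, this forces $H(0)>0$, and hence $1-p\le\Phi(H(0))$. That is, $U_1(\boldsymbol\theta^H\mathbf S\boldsymbol\theta,\boldsymbol\theta^H\mathbf v)\le p\le p_0$ for every $\boldsymbol\theta$. Lemma 4 and (2) give $\nabla^2u\succeq0$, and Lemma 3 completes the proof. ∎

## III. Boundary Averaging Procedure for Definite Quadratically Perturbed CCP

In this section, $\mathbf x\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and all outage targets are at most $p_0$.

### A. An Exact Robust Counterpart

Set squeezing imposes the constraint at every point of the set $\{g\le\rho_p(g)\}$ defined by the current iterate. We impose it only on average over the boundary of that set.

*Definition 2:* For nonconstant $g\in\mathcal Q_n$, let

$$
\mathbf Z_p(g)=\mathbb E[\mathbf x_e\mathbf x_e^H\mid g(\mathbf x)=\rho_p(g)].
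$$

The conditional law has surface density proportional to $e^{-\|\mathbf x\|_2^2}/\|\nabla g\|_2$. For constant $g$, let $\mathbf Z_p(g)=\operatorname{diag}([\mathbf 0,1])$.

The derivative of a quantile is known to be such a conditional expectation [15]. Theorem 1 turns this local formula into a global bound.

*Theorem 4:* For every $\tilde g=\mathbf x_e^H\tilde{\mathbf A}\mathbf x_e\in\mathcal Q_n$,

$$
\rho_p(\tilde g)=\max_{g\in\mathcal Q_n}\operatorname{Tr}\big(\tilde{\mathbf A}\mathbf Z_p(g)\big),\tag{7}
$$

and the maximum is attained at $g=\tilde g$.

*Proof:* Equality at $g=\tilde g$ follows from the definition. For constant $g$, the trace is $\tilde g(\mathbf 0)\le\rho_p(\tilde g)$.

Otherwise, normalize so that $g(\mathbf 0)=0$ and $\rho_p(g)=1$. On each complex line, $g-1=(r^2-|\eta-b|^2)/s$. The coarea formula gives

$$
\mathbb E[\tilde g\mid g=1]=\frac{\mathbb E_{\boldsymbol\theta}\langle\tilde g\,sW_n\rangle}{\mathbb E_{\boldsymbol\theta}\langle sW_n\rangle}.\tag{8}
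$$

For $\mathbf S\succ0$, (6) shows that (8) is the derivative of $\rho_p$ at $g$ in the direction $\tilde g$. By convexity and homogeneity, it is at most $\rho_p(\tilde g)$.

Finally, $s\tilde g$ is a polynomial in $\eta$ and $\bar\eta$, and $W_n$ extends continuously to $s=0$. So (8) is continuous on the nonzero pairs $(\mathbf S,\mathbf v)$ with $\mathbf S\succeq0$, and the bound extends to them. ∎

Taking $\tilde{\mathbf A}=\mathbf I$ gives the uniform bound $\operatorname{Tr}\mathbf Z_p(g)\le C_p\triangleq1+\rho_p(\|\mathbf x\|_2^2)$.

The matrix $\mathbf Z_p(g)$ requires only one-dimensional Laplace inversions. Indeed, for $\mathbf I-t\mathbf S\succ0$, put $\mathbf D=(\mathbf I-t\mathbf S)^{-1}$ and $\mathbf m=t\mathbf D\mathbf v$. Completing the square gives

$$
\mathbb E[e^{tg}\mathbf x_e\mathbf x_e^H]=\det(\mathbf D)\,e^{tg(\mathbf 0)+t^2\mathbf v^H\mathbf D\mathbf v}\begin{bmatrix}\mathbf D+\mathbf m\mathbf m^H&\mathbf m\\ \mathbf m^H&1\end{bmatrix}.
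$$

### B. The Procedure and Its Properties

Write $g_k=\mathbf x_e^H\mathbf A_k(\mathbf w)\mathbf x_e$ and $q(\mathbf w)=\max_k\rho_{p_k}(g_k(\mathbf w,\cdot))$. Starting from $\mathbf w_0\in\mathcal C$ with $q(\mathbf w_0)<0$, repeat the following steps.

- ***P-step***: Evaluate $q(\mathbf w_i)$ and $\mathbf Z_{k,i}=\mathbf Z_{p_k}(g_k(\mathbf w_i,\cdot))$ for all $k$.
- ***O-step***: Let $\mathbf w_{i+1}$ minimize $h$ over $\mathcal C$, subject to the convex constraints $\operatorname{Tr}(\mathbf A_k(\mathbf w)\mathbf Z_{k,j})\le0$ for all $k$ and $j\le i$.

The reported solution is

$$
\bar{\mathbf w}_i=(1-\lambda_i)\mathbf w_i+\lambda_i\mathbf w_0,\qquad \lambda_i=\frac{q(\mathbf w_i)_+}{q(\mathbf w_i)_+-q(\mathbf w_0)}.
$$

This is Kelley's scheme [16] with the cuts supplied by (7).

*Theorem 5:* Suppose that $\mathcal C$ is compact, that $h$ and the $\mathbf A_k$ are continuous, and that both steps are performed exactly. Let $h^\star$ be the global optimum of (1). For $i\ge1$, the point $\bar{\mathbf w}_i$ is feasible and $h(\mathbf w_i)\le h^\star\le h(\bar{\mathbf w}_i)$. Both bounds converge to $h^\star$.

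*Proof:* By (7), each O-step is a relaxation of (1). By Theorem 1, $q$ is convex, so $q(\bar{\mathbf w}_i)\le0$. For $j>i$, the point $\mathbf w_j$ satisfies the cuts generated at $\mathbf w_i$. Hence

$$
q(\mathbf w_i)=\max_k\operatorname{Tr}(\mathbf A_k(\mathbf w_i)\mathbf Z_{k,i})\le\max_kC_{p_k}\|\mathbf A_k(\mathbf w_i)-\mathbf A_k(\mathbf w_j)\|_F.
$$

Thus $q(\mathbf w_i)_+\to0$ along every convergent subsequence, and by compactness along the whole sequence. It follows that $\bar{\mathbf w}_i-\mathbf w_i\to\mathbf 0$, and uniform continuity of $h$ closes the gap. ∎

A subgradient of a violated cut separates $\mathbf w_i$ from the feasible set, so the ellipsoid method [17] also applies. Suppose that the feasible set in $\mathbb R^D$ contains a ball of radius $R_0$ and lies in a known ball of radius $R_1$. Given first-order oracles for $\mathcal C$, $h$ and the cuts, $\mathcal O(D^2\log(R_1/(R_0\epsilon)))$ exact P-steps give a feasible point whose error is at most $\epsilon$ times the range of $h$.

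## IV. Probabilistic MSE Constrained Multiantenna Transceiver Design

Consider the downlink design of [1, (19)],

$$
\begin{aligned}\min_{\mathbf G,\{\mathbf F_k\}}\ &\|\mathbf G\|_F^2\\
\text{s.t. }&\Pr\{\|\mathbf F_k\mathbf H_k\mathbf G-\mathbf D_k\|_F^2+\operatorname{Tr}(\mathbf F_k\mathbf R_k\mathbf F_k^H)\le\varepsilon_k\}\ge1-p_k,\ \ \forall k.\end{aligned}\tag{9}
$$

Here $\mathbf G$ is the precoder and $\mathbf F_k$ is the equalizer of user $k$. The matrix $\mathbf D_k$ selects that user's streams, and $\mathbf R_k\succ0$ is the noise covariance. The channel satisfies $\operatorname{vec}(\mathbf H_k)\sim\mathcal{CN}(\operatorname{vec}(\hat{\mathbf H}_k),\boldsymbol\Sigma_k)$. As in [1], write $\mathbf F_k=\tilde{\mathbf F}_k/a_k$ with $a_k>0$.

*Proposition 1:* Let every $p_k\le p_0$.

1) For fixed directions $\tilde{\mathbf F}_k$, problem (9) is convex in $(\mathbf G,a_1,\dots,a_K)$.
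2) If every user has one antenna and $\varepsilon_k<1$, the full problem (9) is equivalent to this convex program with $\tilde{\mathbf F}_k=1$. If it is feasible, an optimal precoder exists and is unique up to the phase of each column.

*Proof:* The $k$th event in (9) is $g_k\le0$, where

$$
g_k=\frac{\|\tilde{\mathbf F}_k\mathbf H_k\mathbf G-a_k\mathbf D_k\|_F^2+\operatorname{Tr}(\tilde{\mathbf F}_k\mathbf R_k\tilde{\mathbf F}_k^H)}{a_k}-\varepsilon_ka_k.
$$

This is a definite Hermitian quadratic in $\operatorname{vec}(\mathbf H_k)$. It is also convex in $(\mathbf G,a_k)$, since the fraction is quadratic-over-linear. Theorem 1 gives the first claim.

For one antenna, $\varepsilon_k<1$ forces the scalar equalizer to be nonzero. Its phase can be moved into the $k$th column of $\mathbf G$ without changing any MSE or the power.

By Property 1, a feasible point meets the MSE target at $\hat{\mathbf H}_k$. Writing $\mathbf R_k=\sigma_k^2$, this gives

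$$
\sigma_k/\sqrt{\varepsilon_k}\le a_k\le\|\hat{\mathbf H}_k\|_2\|\mathbf G\|_F/(1-\sqrt{\varepsilon_k}).\tag{10}
$$

Feasible points with power at most a given value therefore form a compact set, and the minimum is attained. Strict convexity of $\|\mathbf G\|_F^2$ gives uniqueness. ∎

In the single-antenna case, multiplying any feasible $(\mathbf G,\{a_k\})$ by a factor above one gives a strictly feasible starting point. Its power, together with (10), defines a compact convex set $\mathcal C$ that contains the optimum. Each cut bounds an average MSE and is a second-order cone constraint. Thus, by Theorem 5, a sequence of second-order cone programs converges to the global optimum of (9).

Set squeezing has no comparable guarantee, even for one user.

*Proposition 2:* For every $p\le p_0$ and $M>0$, there is an instance of (9), with two transmit antennas and one single-antenna user, on which the following holds. From the Markov initialization [1, (21)], every iterate of the set squeezing procedure uses more than $M$ times the optimal power.

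*Proof:* Take unit noise variance, $\varepsilon=1/4$, and

$$
\mathbf H=[\,1+s_1x_1,\ \ \delta(1+s_2x_2)\,],\qquad s_1^2=\frac1{8\ln(1/p)},\quad s_2^2=\frac p8.
$$

The choice $\mathbf G=[a,0]^T$ with $a^2=8$ has outage exactly $p$. So the optimal power is at most $8$.

Put $(u_1,u_2)=(G_1,\delta G_2)$. The Markov constraint is

$$
s_1^2|u_1|^2+s_2^2|u_2|^2+|u_1+u_2-a|^2+1\le pa^2/4.
$$

It holds at $(u_1,u_2)=(0,a)$ with $a^2=8/p$. Every solution has $|u_1|\le a\sqrt{2p\ln(1/p)}<0.34a$ and $|u_1+u_2-a|<0.06a$. Hence $|u_1|<|u_2|$ initially.

The squeezed set at iteration $i$ is invariant under adding any $\boldsymbol\Delta$ with $\boldsymbol\Delta\mathbf G^{[i]}=0$. The next MSE must be at most $1/4$ on this whole set, which forces $\mathbf G^{[i+1]}$ to be parallel to $\mathbf G^{[i]}$. So $|u_1|<|u_2|$ at every iteration.

By Property 1, each iterate satisfies $|F(u_1+u_2)-1|^2+|F|^2\le1/4$. This gives $|u_1+u_2|\ge1$, and so $|u_2|\ge1/2$. The power is therefore at least $1/(4\delta^2)$, and it remains to take $\delta$ small. ∎

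This is consistent with [1, Lemma 2], which allows the limit to be a boundary point that is not optimal.

## V. Limits of Convexity and Discussions

*Proposition 3:* The quantile $\rho_p$ is not convex in any of the following settings:

- (a) $\mathbf x$ is complex Gaussian on $\mathbb C^2$, $\mathbf S\succ0$, and $\Phi(-1)<p<1$;
- (b) $\mathbf x$ is real Gaussian on $\mathbb R^2$, $\mathbf S\succ0$, and $0<p<1$;
- (c) $\mathbf x$ is uniform on the unit ball of $\mathbb C^2$, $\mathbf S\succ0$, and $0<p<1$;
- (d) $\mathbf x$ is complex Gaussian on $\mathbb C^2$, $\mathbf S$ is any Hermitian matrix, and $0<p<1$.

In each setting, for fixed $p$, deciding feasibility of (1) is NP-hard when $K$ is part of the input. This holds even if $\mathcal C$ is a polytope and every $g_k$ is affine in $\mathbf w$.

*Proof:* We choose $g$ even and $R$ odd under $x_2\mapsto-x_2$, so that $\rho(\tau)=\rho_p(g+\tau R)$ is even. In each example, $\Pr\{g+\tau R>y\}$ is smooth near $(\tau,y)=(0,q)$, where $q=\rho(0)$. Let $f_g$ be the density of $g$, and put $J(y)=f_g(y)\,\mathbb E[R^2\mid g=y]$. Implicit differentiation, as in [15], gives

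$$
\rho''(0)=-J'(q)/f_g(q).
$$

It therefore suffices to obtain $J'(q)>0$.

For (c), take $g=\|\mathbf x\|_2^2$ and $R=\mathrm{Re}\,x_2$. Then $J\propto y^2$ on $(0,1)$. For (d), take $g=-|x_1|^2$ and the same $R$. Then $J\propto e^y$ on $(-\infty,0)$.

For (a) and (b), scale the real coordinates to unit variance, and take

$$
g=|x_1+L|^2+|x_2|^2,\qquad R=\mathrm{Re}\big(\bar x_2(x_1-\alpha)\big).
$$

Put $\sqrt y=L+z$ and let $L\to\infty$. Then $\sqrt q-L\to z_p=\Phi^{-1}(1-p)$, and the spheres $\{g=y\}$ tend to the hyperplanes $\mathrm{Re}\,x_1=z$.

Now $2\sqrt y\,J(y)$ is the surface integral of $R^2$ against the Gaussian density. By Gaussian decay, this integral and its radial derivative converge locally uniformly in $z$. The limit of the integral is

$$
\varphi(z)\,[(z-\alpha)^2+\iota],
$$

where $\iota=1$ in the complex case and $\iota=0$ in the real case. Its derivative is $\varphi(z)[2(z-\alpha)-z((z-\alpha)^2+\iota)]$.

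For $\iota=1$, the derivative at $z_p$ is positive when $z_p<1$ and $z_p-\alpha$ is near $1$. For $\iota=0$, it is positive whenever $z_p-\alpha$ is small and positive. So $J'(q)>0$ for suitable rational $\alpha$ and $L$.

For hardness, choose a small rational $\tau_0>0$ such that $\rho$ is strictly decreasing on $[0,\tau_0]$. Choose a rational $y$ with $\rho(\tau_0)<y<\rho(\tau_0/2)$. On $|w_j|\le1$, the constraint $\Pr\{g+\tau_0w_jR\le y\}\ge1-p$ admits $w_j=\pm1$ and forces $|w_j|>1/2$.

Given a 3-SAT formula, impose this constraint for each variable. For each clause, impose $\pm w_i\pm w_j\pm w_k\ge-1$ with the signs of its literals. The system is feasible exactly when the formula is satisfiable. ∎

The term $\iota=1$ comes from the imaginary parts of $\mathbf x$, which explains why the complex and real cases differ. Case (c) separates the two error models of [1]. Gaussian estimation error always gives a convex constraint at small outage, whereas no such general theorem holds for uniform quantization error.

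The constant $p_0$ is not claimed to be optimal. The interval $\Phi(-\sqrt5)<p\le\Phi(-1)$, which contains the $5\%$ to $15\%$ targets simulated in [1], is not settled here. By Theorem 2, each level in it is decided by the case $n=2$. Joint optimization over the receive directions of multiantenna users is also not covered.

## VI. Conclusion

Under complex Gaussian uncertainty, a definite quadratic chance constraint whose constraint function is convex in the decision has a convex feasible set for outage targets up to $\Phi(-\sqrt5)$, in every dimension. In this range, boundary averages describe the constraint exactly, and the MSE outage design with single-antenna users can be solved globally. The largest level up to which this convexity always holds lies between $\Phi(-\sqrt5)$ and $\Phi(-1)$.

## Appendix A: Proof of Lemma 1

The claim is trivial for $n\le2$, so let $n\ge3$. Fix $\delta\in(0,1)$ and start from $(\mathbf m,\boldsymbol\Sigma)=(\mathbf 0,\mathbf I)$. Repeat the following step while the third largest eigenvalue of $\boldsymbol\Sigma$ exceeds $\sqrt\delta$.

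Write $\mathbf x=\mathbf m+\boldsymbol\Sigma^{1/2}\boldsymbol\xi$ with $\boldsymbol\xi\sim\gamma$, and put $\mathbf v_j=\mathbb E[\boldsymbol\xi\,\mathbb I(\mathbf x\in E_j)]$. The eigenvectors with eigenvalues above $\sqrt\delta$ span at least three complex dimensions. In their span, choose measurably a unit vector $\mathbf e$ with $\mathbf e^H\mathbf v_1=\mathbf e^H\mathbf v_2=0$.

Represent $\mathbf e^H\boldsymbol\xi=\sqrt\delta Z+\sqrt{1-\delta}Z'$, where $Z,Z'\sim\mathcal{CN}(0,1)$ are independent of each other and of the rest of $\boldsymbol\xi$. Conditioning on $Z$ gives the update

$$
\mathbf m'=\mathbf m+\sqrt\delta Z\,\boldsymbol\Sigma^{1/2}\mathbf e,\qquad
\boldsymbol\Sigma'=\boldsymbol\Sigma^{1/2}(\mathbf I-\delta\mathbf e\mathbf e^H)\boldsymbol\Sigma^{1/2}.
$$

The measures $\gamma_{\mathbf m,\boldsymbol\Sigma}$ form a martingale. Each step lowers $\operatorname{Tr}\boldsymbol\Sigma$ by at least $\delta^{3/2}$, so there are at most $n\delta^{-3/2}$ steps.

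Let $F_j(z)=\Pr\{\mathbf x\in E_j\mid\mathbf e^H\boldsymbol\xi=z\}$. Since $\mathbb E[zF_j(z)]=\mathbf e^H\mathbf v_j=0$, the Hermite expansion of $F_j$ in $(\mathrm{Re}\,z,\mathrm{Im}\,z)$ has no term of degree one. Conditioning on $Z$ multiplies the term of degree $k$ by $\delta^{k/2}$. Hence one step changes $\gamma_{\mathbf m,\boldsymbol\Sigma}(E_j)$ with conditional variance at most $\delta^2$. The terminal pair therefore satisfies

$$
\mathbb E\,\gamma_{\mathbf m,\boldsymbol\Sigma}=\gamma,\qquad
\mathbb E\big[\gamma_{\mathbf m,\boldsymbol\Sigma}(E_j)-\gamma(E_j)\big]^2\le n\sqrt\delta.\tag{11}
$$

Since $\mathbb E\|\mathbf m\|_2^2\le n$ and $0\preceq\boldsymbol\Sigma\preceq\mathbf I$, the terminal laws are tight. Take a weak limit along a sequence $\delta\to0$. By the stopping rule, the limit has rank at most two. Testing against bounded continuous functions shows that it still satisfies $\mathbb E\,\gamma_{\mathbf m,\boldsymbol\Sigma}=\gamma$.

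In particular, $\gamma_{\mathbf m,\boldsymbol\Sigma}(\partial E_j)=0$ almost surely. The bounded map $(\mathbf m,\boldsymbol\Sigma)\mapsto\gamma_{\mathbf m,\boldsymbol\Sigma}(E_j)$ is thus continuous at almost every point under the limit law. The second part of (11) then passes to the limit. ∎

## Appendix B: Proof of Lemma 4

Assume $b\ge0$. On the circle, put $t=1/s$, whose minimum is $T=(r+b)^{-2}$. For $W=W_2=t^3e^{-t}$, we have $W'=t(t-3)W$. If $T\ge3$, the claim follows from (4). This covers $b=0$, since then $e^{-T}=U_1\le p_0$.

Now let $b>0$ and $T<3$. Define

$$
\kappa=\frac{r-b}{r+b}\in(0,1),\qquad \nu=\frac{\kappa^2}{T(1-\kappa^2)},\qquad y=t-T\in[0,1/\nu].
$$

Then $a=\kappa/T$, $b=(1-\kappa)/(2\sqrt T)$ and $r=(1+\kappa)/(2\sqrt T)$. Moreover,

$$
2br(1-c)=\frac y{Tt},\quad 2br(1+c)=\frac{(1-\kappa^2)(1-\nu y)}t,\quad |d\phi|\propto\frac{dy}{t\sqrt{y(1-\nu y)}}.\tag{12}
$$

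*Step 1: The hypothesis implies $T\ge\frac52+\frac{20}{21}\kappa$.* For fixed $\kappa$, increasing $T$ dilates the non-outage disc in the $\zeta$ plane, so $U_1$ is strictly decreasing in $T$. Along the curve $T=\frac52+\frac{20}{21}\kappa$,

$$
\lim_{\kappa\to0}U_1=\Pr\{\mathrm{Re}\,\zeta>\sqrt{5/2}\}=p_0,\qquad \zeta\sim\mathcal{CN}(0,1).
$$

It thus suffices to show that $U_1$ is nondecreasing along this curve.

Let $\bar y$ be the mean of $y$ under the density proportional to $e^{-y}/\sqrt{y(1-\nu y)}$. On the circle, $t\ell=\dot at+(\dot b/b)(1-at)$. By $\dot U_1=\langle\ell W_1\rangle$ and (12), the derivative along the curve is a positive multiple of

$$
2\bar y-\frac{20}{21}\Big(1-\kappa^2+\frac{\kappa(1-\kappa)}T\bar y\Big).\tag{13}
$$

Integrating the derivative of $e^{-y}\sqrt{y(1-\nu y)}$ over $[0,1/\nu]$ gives $(1+\nu)\bar y=\frac12+\nu\,\mathbb Ey^2\ge\frac12$. Since $1+\nu\le1/(1-\kappa^2)$, we obtain $1-\kappa^2\le2\bar y$. Also $\kappa(1-\kappa)/T\le1/10$. So the bracket in (13) is at most $2.1\,\bar y$, and (13) is nonnegative.

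With $d=3-T$, it follows that

$$
0<d<\tfrac12,\qquad \kappa\le1.05(\tfrac12-d)<0.525,\qquad \nu<0.16.\tag{14}
$$

*Step 2: Reduction to a scalar inequality.* We have $\ell^2\le2\ell_0^2+2(\ell-\ell_0)^2$, and the even part of $(\ell-\ell_0)^2$ is $r^2(1-c)P$. Hence (4) gives

$$
\begin{aligned}2r\ddot U_2\ge{}&\ell_0^2\big[2b\langle W'(1+c)\rangle-4(r-b)\langle W'_-\rangle\big]\\&+r\big\langle P\,[W-4r(r-b)(1-c)W'_-]\big\rangle.\end{aligned}\tag{15}
$$

The second line is nonnegative, because (12) and (14) give

$$
\frac{4r(r-b)(1-c)W'_-}{W}=\frac{4\kappa\,y(d-y)_+}{(1-\kappa)T}\le\frac{\kappa d^2}{(1-\kappa)T}<1.
$$

By (12), the bracket in the first line is a positive multiple of $T(1-\kappa)I_1-2\kappa I_2$, where

$$
I_1=\int_0^{1/\nu}t^2(t-3)\sqrt{1-\nu y}\,\frac{e^{-y}}{\sqrt y}\,dy,\qquad
I_2=\int_0^d\frac{t^3(3-t)}{\sqrt{1-\nu y}}\,\frac{e^{-y}}{\sqrt y}\,dy.
$$

*Step 3: Bounding the integrals.* The factor $t-3=y-d$ changes sign at $y=d$. Checking $y<d$, $d\le y\le1/\nu$ and $y>1/\nu$ separately shows that

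$$
(t-3)\sqrt{(1-\nu d)(1-\nu y)_+}\ge(t-3)(1-\nu y),\qquad y\ge0.
$$

The first four moments of $e^{-y}/\sqrt{\pi y}$ are $\frac12,\frac34,\frac{15}8,\frac{105}{16}$. Therefore $\sqrt{1-\nu d}\,I_1\ge\sqrt\pi(A-\nu B)$, where

$$
A=T^3-\tfrac32T^2-\tfrac34T-\tfrac38,\qquad B=\tfrac12T^3+\tfrac34T^2+\tfrac98T+\tfrac{15}{16}.
$$

The polynomial $A-0.16B=0.92T^3-1.62T^2-0.93T-0.525$ equals $1.4$ at $T=5/2$ and increases thereafter. Thus

$$
\sqrt{1-\nu d}\;T(1-\kappa)I_1\ge2.5\cdot0.475\cdot1.4\sqrt\pi>2.9.
$$

On the other hand, $\sqrt{1-\nu d}\,I_2\le27\int_0^d(d-y)y^{-1/2}dy=36d^{3/2}$. Since $(\frac12-d)d^{3/2}$ is largest at $d=0.3$,

$$
\sqrt{1-\nu d}\;2\kappa I_2\le75.6\,(\tfrac12-d)\,d^{3/2}<2.5.
$$

Both lines of (15) are therefore nonnegative. ∎

## References

[1] X. He and Y.-C. Wu, "Set squeezing procedure for quadratically perturbed chance-constrained programming," *IEEE Trans. Signal Process.*, vol. 69, 2021, doi: 10.1109/TSP.2020.3047200.

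[2] A. Prékopa, *Stochastic Programming*. Dordrecht, The Netherlands: Kluwer, 1995.

[3] S. Kataoka, "A stochastic programming model," *Econometrica*, vol. 31, pp. 181–196, 1963.

[4] M. Lubin, D. Bienstock, and J. P. Vielma, "Two-sided linear chance constraints and extensions," *arXiv:1507.01995*.

[5] R. Henrion and C. Strugarek, "Convexity of chance constraints with independent random variables," *Comput. Optim. Appl.*, vol. 41, no. 2, pp. 263–276, 2008.

[6] W. van Ackooij and J. Malick, "Eventual convexity of probability constraints with elliptical distributions," *Math. Program.*, vol. 175, pp. 1–27, 2019.

[7] Y. Laguel, W. van Ackooij, J. Malick, and G. M. Ramalho, "On the convexity of level-sets of probability functions," *arXiv:2102.04052*.

[8] K.-Y. Wang, A. M.-C. So, T.-H. Chang, W.-K. Ma, and C.-Y. Chi, "Outage constrained robust transmit optimization for multiuser MISO downlinks: Tractable approximations by conic optimization," *IEEE Trans. Signal Process.*, vol. 62, no. 21, pp. 5690–5705, 2014.

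[9] N. Vučić and H. Boche, "A tractable method for chance-constrained power control in downlink multiuser MISO systems with channel uncertainty," *IEEE Signal Process. Lett.*, vol. 16, no. 5, pp. 346–349, 2009.

[10] W. Xu, X. Wang, and S. Alshomrani, "Probability-constrained power optimization for multiuser MISO systems with imperfect CSI: A Bernstein approximation approach," *arXiv:1303.4567*.

[11] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, vol. 23, pp. 532–569, 2013.

[12] B. Klartag, "Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets," *arXiv:1702.02315*.

[13] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, pp. 281–301, 1983.

[14] D. Dadush, S. Garg, S. Lovett, and A. Nikolov, "Towards a constructive version of Banaszczyk's vector balancing theorem," *Theory Comput.*, vol. 15, 2019.

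[15] C. Gouriéroux, J.-P. Laurent, and O. Scaillet, "Sensitivity analysis of values at risk," *J. Empirical Finance*, vol. 7, pp. 225–245, 2000.

[16] J. E. Kelley, Jr., "The cutting-plane method for solving convex programs," *J. Soc. Ind. Appl. Math.*, vol. 8, no. 4, pp. 703–712, 1960.

[17] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. Philadelphia, PA, USA: SIAM, 2001.
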